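# Exact error exponents of bagged majority votes for accurate learners and for large quorums

Claude

*Autonomous unpublished manuscript*

***Abstract*— A bagged classifier trains one learner on the size-$m$ subsets of $N$ examples and takes a vote. This paper studies the probability that, at a given test point, a majority of size at least $a$ is wrong when a single voter errs with probability at most $p$. We determine the exact worst-case exponent as $N/m\to\infty$, uniformly in $m\ge2$, in two regimes. In the first, $a$ stays away from a window that shrinks to $1-1/e$ as $m$ grows, and $p$ is below a constant that depends only on the distance to this window. This regime includes the simple majority. In the second, $a$ exceeds an absolute constant and $p<a$ is arbitrary. The two constants are not evaluated. In these regimes the result is the sharp form of Hoeffding's bound for U-statistics. It rests on a new data-processing inequality for product measures.**

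***Index Terms*— Statistical learning, Majority voting, Bagging, Large deviations**

## I. Introduction

### A. Majority size and shared training data

Cobbenhagen, Carè, Campi, Ramponi, Antunes and Heemels [1] proposed to make the guarantee on a vote depend on the size of the observed majority. Their bounds apply to any pool of classifiers and use only its average error and disagreement. They cannot reflect how the pool was trained, and they deteriorate as the majority approaches unanimity. This leaves a basic question: how much reliability does a majority of a given size provide when the voters share one data set?

If $N$ examples are divided into $N/m$ disjoint training sets, the voters are independent. A wrong majority of size $a$ then has exponent $(N/m)\,\mathrm{kl}(a\|p)$, where $p$ is the error probability of one voter and $\mathrm{kl}$ is the binary relative entropy. Bagging without replacement [2], [3] uses overlapping training sets instead. Hoeffding [4] showed that the exponent of disjoint sets remains valid for it.

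To our knowledge, this is still the best published exponent that depends on $a$ and $p$ alone. It is the tool behind recent guarantees for subsampled voting [5], and stability selection relies on a related reduction to disjoint samples [6]. Existing refinements use further information about the learner [7]–[9] or remove the rounding of $N/m$ [10]. The large deviation principle of [11] gives a variational formula for each fixed learner, but does not identify the worst one.

### B. Contributions: the exact exponent and the worst learners

Consider a learner that errs when its bag contains a misleading example, and one that errs when its bag lacks an informative example. Their exponents per example are, respectively,
$$I_m^\vee(a,p)=\mathrm{kl}\big((1-a)^{1/m}\,\|\,(1-p)^{1/m}\big),\qquad I_m^\wedge(a,p)=\mathrm{kl}\big(a^{1/m}\,\|\,p^{1/m}\big).$$
We prove that no learner is worse than both, in two regimes:

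- $p$ is sufficiently small and $a$ avoids a transition window (Theorem 1);
- $a$ is sufficiently large and $p<a$ is arbitrary (Theorem 2).

For large bags and small $p$, a simple majority therefore errs with probability at most about $p^{(\log 2)N/m}$, against $p^{N/(2m)}$ for disjoint sets. Any quorum above $1-1/e$ gives about $p^{N/m}$, which disjoint sets achieve only by unanimity.

The proofs use two recent results on sums of nonnegative random variables. One is the theorem of Vlassis and Thomas [12], which led to proofs [13], [14] of Feige's conjecture [15]. The other is the inequality conjectured by Łuczak, Mieczkowska and Šileikis [16] and proved by Chi, Sun and Wang [17]. These results constrain a mean, and they govern the leading term of our problem as $p\to0$. Our main tool (Theorem 3) is a relative-entropy counterpart that is exact at fixed $p$.

We expect the formula to hold for all $p<a$. We have not proved this.

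### C. Structure of the paper

Section II fixes notation and states the results we use. Section III contains the main theorems and compares them with Hoeffding's bound. Section IV treats abstention. The main proofs are in the appendices.

## II. Majority voting preliminaries

### A. Mathematical notation

Let $\Delta=X\times\{0,1\}$. The training set consists of $N$ independent examples from an unknown distribution $P$ on $\Delta$. We write $P^mh$ for the integral of $h$ under the product measure and $\mathrm{KL}$ for relative entropy. Logarithms are natural, $r_\pm=\max\{\pm r,0\}$, and
$$\varphi(L)=L-1-\log L\qquad(L>0).$$
Throughout, $m\ge2$.

### B. Bagged majority voting classifier

A *learner* maps $m$ examples, and possibly a random seed, to a classifier. The pool contains its outputs on all size-$m$ subsets (*bags*) of the training set. Bags have equal weights, and orderings and seeds are averaged out. As in [1], $\widehat y_*(x)$ is the majority label and $A(x)\in[\frac12,1]$ is the weight of the majority.

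Fix a test point $\delta=(x,y)$, and let $h_\delta:\Delta^m\to[0,1]$ be the probability that the learner errs at $\delta$ given its bag. The weight of the wrong label is the U-statistic
$$U=\binom Nm^{-1}\sum_{\text{bags }S}h_\delta(S).$$
Its mean $G(\delta)=P^mh_\delta$ is the error probability of one voter. The quantity of interest is
$$E_{N,m}(a,p)=\sup P^N\{\widehat y_*(x)\ne y\ \wedge\ A(x)\ge a\},$$
where the supremum is over all learners, distributions and test points with $G(\delta)\le p$. For $a\ge\frac12$ the event lies between $\{U>a\}$ and $\{U\ge a\}$.

### C. Existing bounds

**Lemma 1** ([4]): For $p<a$, $E_{N,m}(a,p)\le\exp(-\lfloor N/m\rfloor\,\mathrm{kl}(a\|p))$.

In the next two lemmas, $Y_1,\dots,Y_m$ are i.i.d. and nonnegative, with mean at most $\mu>0$.

**Lemma 2** ([12]): Let $(D_0,\dots,D_m)$ be uniform on the probability simplex, and put $K(w)=\mathbb P\{\sum_{i=1}^mw_iD_i\le\mu\}$. Then $\mathbb P\{K(Y_1,\dots,Y_m)\le\alpha\}\le\alpha$ for all $\alpha\in[0,1]$.

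**Lemma 3** ([17]): If $\mu\le1/m$, then $\mathbb P\{\sum Y_i\ge1\}\le\max\{1-(1-\mu)^m,\ (m\mu)^m\}$.

## III. Main results

### A. Main theorems

The transition window has endpoints
$$a_m^-=1-\Big(\frac m{m+1}\Big)^m,\qquad a_m^+=\inf\Big\{a\ge\tfrac35:\ a\ge1-\Big(1-\frac{a^{1/m}}m\Big)^m\Big\}.$$
For $m=2$ they are $5/9$ and $16/25$, and both tend to $1-1/e$ as $m\to\infty$.

**Theorem 1:** For every $\eta>0$ there is $p_0>0$ with the following property. Fix $a\in[\frac12,1)$ and $p\in(0,p_0)$. As $N/m\to\infty$,
$$-\log E_{N,m}(a,p)=(1+o(1))\,N\cdot\begin{cases}I_m^\vee(a,p)&\text{if }a\le a_m^--\eta,\\[2pt] I_m^\wedge(a,p)&\text{if }a\ge a_m^++\eta,\end{cases}$$
uniformly over the $m$ that satisfy the respective condition.

We always have $a_m^-\ge5/9$ and $a_m^+<2/3$. The second bound follows from $(1-1/m)^m>1/3$ for $m\ge6$, and by substitution for $m\le5$. Hence one absolute $p_0$ covers the simple majority and every quorum $a\ge2/3$, for all bag sizes.

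**Theorem 2:** There is an absolute constant $a_0<1$ such that, for fixed $a\in(a_0,1)$ and $p\in(0,a)$,
$$-\log E_{N,m}(a,p)=(1+o(1))\,N\,I_m^\wedge(a,p)$$
as $N/m\to\infty$, uniformly in $m$.

Both theorems are derived in Appendix I from the following inequality.

**Theorem 3:** Let $P,Q$ be probability measures on a space $\Omega$, and let $h:\Omega^m\to[0,1]$ be measurable. Put $u=Q^mh$ and $v=P^mh$. Then
$$\mathrm{KL}(Q\|P)\ \ge\ \mathrm{kl}\big(u^{1/m}\,\|\,v^{1/m}\big)\tag{1}$$
in each of the following cases, where $T$ depends only on $\eta>0$ and $a_0<1$ is absolute:

(a) $u>1-a_m^-+\eta$ and $1-v<(1-u)/T$;

(b) $u>a_m^++\eta$ and $v<u^T$;

(c) $u>a_0$, with $v$ arbitrary.

The proof occupies Appendices II–V. Ordinary data processing gives only $\mathrm{KL}(Q\|P)\ge\mathrm{kl}(u\|v)/m$, which corresponds to Lemma 1. Equality holds in (1) when $\Omega=\{0,1\}$ and $h$ is the product of the coordinates.

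*Remark 1:* Some restriction is necessary. If $a<1-(1-a^{1/m}/m)^m$, then $I_m^\vee(a,p)<I_m^\wedge(a,p)$ for small $p$, so (1) can fail with $(u,v)=(a,p)$. In particular $a_0\ge16/25$. The two competing learners parallel the cover and the clique of [16], and the quasi-star and quasi-clique of Ahlswede and Katona [18].

*Remark 2:* It suffices to train on $M$ independent random bags with $M/(N/m)\to\infty$. Their vote share differs from $U$ by more than $\varepsilon$ with probability at most $2e^{-2M\varepsilon^2}$, which does not affect the exponents.

### B. Four lemmas

The first lemma passes from relative entropy to votes. Its proof uses the conditioning argument known as correlation rounding [19].

**Lemma 4:** Let $U$ be the U-statistic of a symmetric $h:\Omega^m\to[0,1]$. Suppose that $m\,\mathrm{KL}(Q\|P)\ge J$ whenever $Q^mh\ge a-\varepsilon$. Then
$$P^N\{U\ge a\}\le\exp\big(-(1-o(1))JN/m\big)$$
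as $N/m\to\infty$. The $o(1)$ depends only on $N/m$, on $\varepsilon>0$, and on an upper bound for $J$.

The second is a quantitative strict form of Feige's inequality. Its proof refines the argument of [13]. The equality cases of Feige's inequality are treated in [20].

**Lemma 5:** Let $0<\delta\le\frac13$ and $0<\eta<1$. If $Y_1,\dots,Y_m$ are i.i.d. in $[0,1-\delta]$ with mean $\mu\le(1-\eta)/(m+1)$, then
$$\mathbb P\Big\{\sum Y_i<1\Big\}\ge\big(1-(1-\delta\eta/16)\mu\big)^m.$$

The third says that a product of nearly trivial likelihood ratios reaches a distant threshold essentially through one factor.

**Lemma 6:** Consider a sequence of instances. Each consists of i.i.d. positive variables $\ell_1,\dots,\ell_m$ with mean one, a scale $0<s=O(1)$, and a function $g(L)=\gamma(L-K)$. Put $D=m\,\mathbb E\varphi(\ell_1)$. Suppose that, for constants $c,\kappa>0$,
$$g(1)<0,\quad|\gamma|=O(s),\quad|K-1|\ge cs,\quad D=o(s^2),\quad g(\ell_1)\le\kappa\varphi(\ell_1)\ \text{a.s.}$$
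Then $\mathbb E\,g(\ell_1\cdots\ell_m)_+\le(\kappa+o(1))D$.

The last is an exponential-moment strengthening of the second branch of Lemma 3.

**Lemma 7:** For every $\eta>0$ there is $\theta_0$ with the following property. Let $h:\Omega^m\to[0,1]$ satisfy $u=Q^mh>a_m^++\eta$. Let $V\le1$ be a bounded function on $\Omega$ with $\mathbb E_QV\ge1-u^{1/m}$, and let $S$ be the sum of $V$ over the $m$ coordinates. Then $Q^m(e^{\theta S}h)\ge u$ for all $\theta\ge\theta_0$.

### C. Comparison of bounds

Write $I_m=\min\{I_m^\vee,I_m^\wedge\}$. By Appendix I, this is the exponent in all cases of Theorems 1 and 2. As $m\to\infty$, both $mI_m^\vee$ and $mI_m^\wedge$ tend to $\lambda\log(\lambda/\lambda_0)-\lambda+\lambda_0$, where
$$(\lambda,\lambda_0)=\Big(\log\frac1{1-a},\log\frac1{1-p}\Big)\quad\text{and}\quad(\lambda,\lambda_0)=\Big(\log\frac1a,\log\frac1p\Big),$$
respectively. Letting $p\to0$ afterwards, the worst-case error for $a\ne1-1/e$ is $p^{(c+o(1))N/m}$ with $c=\min\{\log\frac1{1-a},1\}$. Lemma 1 gives $c=a$.

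| Quorum $a$ | $1/2$ | $0.6$ | $2/3$ | $0.9$ |
|---|---|---|---|---|
| $c$ from Lemma 1 | 0.500 | 0.600 | 0.667 | 0.900 |
| Exact $c$ | 0.693 | 0.916 | 1 | 1 |

In this limit, reliability grows rapidly with the majority size up to $63.2\%$. Beyond that point only lower-order terms improve.

### D. Extension to PAC bounds

Let $\mathcal C_a=P\{\widehat y_*(x)\ne y\mid A(x)\ge a\}$ be the conditional error studied in [1].

**Corollary 1:** Let $a\ge\frac12$, $p<1-a$ and $b=P\{\delta:G(\delta)>p\}$. With probability at least $1-\beta$ over the training set,
$$\mathcal C_a\le\frac{b+2\beta^{-1}E_{N,m}(a,p)}{1-b-2\beta^{-1}e^{-\lfloor N/m\rfloor\mathrm{kl}(1-a\|p)}},$$
provided that the denominator is positive.

*Proof:* On $\{G\le p\}$, apply Fubini's theorem and Markov's inequality twice. The first application is to the event of a wrong majority of size at least $a$. The second is to $\{U>1-a\}$, using Hoeffding's bound. ∎

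If $b=0$, then in the regimes of Theorems 1 and 2 we obtain $\mathcal C_a\le e^{-(1-o(1))NI_m(a,p)}$ at any fixed confidence.

## IV. Majority voting with abstention

The *quorum vote* returns $\widehat y_*(x)$ if $A(x)\ge a$ and abstains otherwise. For large quorums, the cost of abstention can also be found exactly.

**Corollary 2:** Fix $a\in(a_0,1)$ and $0<p<1-a$. Over all learners, distributions and test points with $G(\delta)\le p$, the supremum of the probability of abstaining is
$$\exp\big(-(1+o(1))\,N\,I_m^\vee(1-a,p)\big)$$
as $N/m\to\infty$, uniformly in $m$.

Next, fix $m$, a learner and $x$. Call a sequence of rules $\Delta^N\to\{0,1,\text{abstain}\}$ *$a$-decisive* if it has the following property under every distribution: whenever the learner returns some label at $x$ with probability above $a$, the rules return that label with probability tending to one. The quorum vote is $a$-decisive.

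**Corollary 3:** Let $\frac12\le a<1$ and $0<p<a$. There are a learner, a distribution and a test point with $G(\delta)=p$ for which every $a$-decisive sequence errs with probability at least $e^{-(1+o(1))NI_m(a,p)}$.

Thus, in the regimes of Theorems 1 and 2, no equally decisive use of the data has a better worst-case exponent than the quorum vote. Both corollaries are proved in Appendix I.

## V. Conclusion

We have determined the worst-case error exponent of a bagged vote as a function of the majority size, for accurate learners outside a transition window and for large quorums. One of two elementary learners is always extremal in these regimes. The constants $p_0$ and $a_0$ come from arguments by contradiction, and we give no numerical values for them. We conjecture that the exponent is $\min\{I_m^\vee,I_m^\wedge\}$ for all $p<a$.

## Appendix I: Proof of Theorems 1 and 2

*Proof of Lemma 4:* Put $k=N/m$ and $\Lambda=-\log P^N\{U\ge a\}$. We may assume $\Lambda\le Jk$. Let $Z_1,\dots,Z_N$ have the law $P^N$ conditioned on $\{U\ge a\}$, which is exchangeable. Let $Q_j$ be the conditional law of $Z_{j+1}$ given $Z_1,\dots,Z_j$, and put $d_j=\mathbb E\,\mathrm{KL}(Q_j\|P)$.

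The chain rule gives $\sum_{j<N}d_j=\Lambda$. By exchangeability and convexity, $d_j$ is nondecreasing. Hence $d_j\le2J/m$ for $j\le N/2$. With $r=\lfloor\sqrt k\rfloor$, some $j\in\{0,m,\dots,(r-1)m\}$ therefore satisfies $d_{j+m}-d_j\le2J/(mr)$.

Let $M_j$ be the conditional law of the next $m$ coordinates. All its marginals equal $Q_j$, so
$$\mathbb E\,\mathrm{KL}(M_j\|Q_j^m)=\sum_{i<m}(d_{j+i}-d_j)\le2J/r.$$
Pinsker's inequality gives $\mathbb E|M_jh-Q_j^mh|\le\sqrt{J/r}$.

Let $\bar U$ be the average of $h$ over $\lfloor k/2\rfloor$ disjoint bags lying after index $j$. Then $M_jh=\mathbb E[\bar U\mid Z_1,\dots,Z_j]$. Given the unordered sample, these bags are uniformly random. Two disjoint random bags have maximal correlation $m/(N-m)$, by the spectrum of the Kneser graph [21]. Hence $\mathbb E(\bar U-U)^2=O(1/k)$.

Since $U\ge a$, it follows that $\mathbb E(a-Q_j^mh)_+=o(1)$. So $Q_j^mh\ge a-\varepsilon$ with probability $1-o(1)$, and $d_j\ge(1-o(1))J/m$. Finally, $\Lambda\ge(N-j)d_j$ and $j=o(N)$. ∎

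*Upper bounds on the error:* Fix a small $\varepsilon>0$. Suppose $P^mh_\delta=p'\le p$ and $Q^mh_\delta=a'\ge a-\varepsilon$. The function
$$\tilde h=p+\frac{a-\varepsilon-p}{a'-p'}\,(h_\delta-p')$$
takes values in $[0,1]$, and its means under $P^m$ and $Q^m$ are $p$ and $a-\varepsilon$. Apply Theorem 3, with $\eta/2$ in place of $\eta$:

- For the first case of Theorem 1, apply (a) to $1-\tilde h$. It suffices that $p<1/(4T)$.
- For the second case, apply (b) to $\tilde h$. It suffices that $p<(3/5)^T$.
- For Theorem 2, apply (c) to $\tilde h$.

We obtain $\mathrm{KL}(Q\|P)\ge I(a-\varepsilon,p)$, where $I$ is $I_m^\vee$ or $I_m^\wedge$ as appropriate. Uniformly in $m$, the function $mI(\cdot,p)$ is bounded and Lipschitz near $a$, and $mI(a,p)\ge\mathrm{kl}(a\|p)>0$. Apply Lemma 4 and let $\varepsilon\to0$.

*Lower bounds on the error:* Fix a cell of $X$ containing $x$. Consider the learner that predicts 1 at $x$ exactly when its bag contains an example with label 1 in that cell. If such examples have probability $w$, then $G(x,0)=1-(1-w)^m$ and $G(x,1)=(1-w)^m$.

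For either label, choose $w$ so that $G=p$ under $P$. Let $Q$ differ from $P$ only in the value of $w$, chosen so that $G=a+\varepsilon$. Then $\mathrm{KL}(Q\|P)$ equals $I_m^\vee(a+\varepsilon,p)$ or $I_m^\wedge(a+\varepsilon,p)$, respectively. For every event $F$, data processing gives
$$Q^N(F)\log\frac1{P^N(F)}\le N\,\mathrm{KL}(Q\|P)+\log2.\tag{2}$$
Take $F=\{U>a\}$. Then $Q^N(F)\to1$ by Hoeffding's bound, and letting $\varepsilon\to0$ completes the proof. ∎

*Proof of Corollaries 2 and 3:* For the upper bound in Corollary 2, repeat the argument with threshold $1-a$ and apply (c) to $1-\tilde h$. For the lower bound, use the label $y=0$, the event $F=\{1-a<U<a\}$, and $G=1-a+\varepsilon$ under $Q$. For Corollary 3, use (2) with $F$ the event that the rule returns the label $1-y$. ∎

## Appendix II: Preparations for Theorem 3

Features and labels no longer appear, so $x,y,z,\delta$ now denote real numbers.

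*Reductions.* Replace $P$ and $Q$ by $(1-\varepsilon)P+\varepsilon Q$ and $(1-\varepsilon)Q+\varepsilon P$. This does not increase $d:=\mathrm{KL}(Q\|P)$. The hypotheses are open conditions and $\mathrm{kl}$ is lower semicontinuous. We may therefore assume that $\ell=dP/dQ$ is bounded away from $0$ and $\infty$, and that $u\ne v$ both lie in $(0,1)$. Adjoining a uniform variable makes the measures nonatomic. Expectations are under $Q$, so $d=\mathbb E\varphi(\ell)$.

Put $y=u^{1/m}$, $z=v^{1/m}$ and $t=\log\frac{(1-y)z}{y(1-z)}$. Then
$$\frac zy=1+(1-z)(e^t-1),\qquad\frac yz=1+(1-y)(e^{-t}-1),\tag{3}$$
$$\mathrm{kl}(y\|z)=(1-y)t+\log(y/z)\le(1-y)\varphi(e^{-t}).\tag{4}$$
If $v>u$, then $e^t\ge(1-u)/(1-v)$. If $v<u$, then $e^{-t}\ge\log v/\log u$. Moreover, the condition on $u$ in (a) implies $(m+1)(1-y)<1-\eta$. It thus suffices to prove (1) in three situations:

(A) $(m+1)(1-y)<1-\eta$ and $t>T(\eta)$;

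(B) $u>a_m^++\eta$ and $t<-T(\eta)$;

(C) $|t|\le T$ and $u>a_0(T)$, for any given $T$.

Indeed, (A) and (B) give (a) and (b), and the three together give (c).

*Splitting the space.* For a set $B$, put $\beta=Q(B)$ and $\beta_0=P(B)$. Let $n_B$ be the number of the $m$ coordinates lying in $B$. Primes denote conditioning on $B^c$; in particular, $d'=\mathrm{KL}(Q'\|P')$ and $D'=md'$.

Define the measures $\bar Q=Q/(1-\beta)$ and $\bar P=P/(1-\beta_0)$ on all of $\Omega$. Let $\bar\ell=d\bar P/d\bar Q$, let $\bar L$ be its product over the coordinates, and put $\bar u=\bar Q^mh$ and $\bar v=\bar P^mh$. For any affine $g$,
$$g(1)-\bar Q^m[g(\bar L)h]\ \le\ \mathbb E'g(\bar L)_++\bar Q^m[g(\bar L)_-;\,n_B\ge1].\tag{5}$$
The set $\{n_B\ge1\}$ has $\bar Q^m$-mass $(1-\beta)^{-m}-1$. A product $L$ of at most $m$ independent copies of $\bar\ell$ under $Q'$ satisfies $\mathbb E'\varphi(L)\le D'$. We also use
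$$|L-1|\ge r\ \Longrightarrow\ \varphi(L)\ge\frac{r|L-1|}{2(1+r)}\ge\frac{r^2\max\{1,L\}}{2(1+r)^2}.\tag{6}$$

*Proof of Lemma 6:* Fix a small $\delta>0$. Let $L_j=\ell_1\cdots\ell_j$, and let $\tau$ be the first $j$ with $|L_j-1|>\delta s$. If $\tau>m$, then $g(L_m)<0$. By Pinsker's inequality, the product of the factors after $\tau$ differs from 1 by at most $\sqrt{2D}=o(s)$ in conditional mean. Hence
$$\mathbb Eg(L_m)_+\le\mathbb E[g(L_\tau)_+;\tau\le m]+o(s^2)\,\mathbb E[L_\tau;\tau\le m].$$
Since $\varphi(L_j)$ is a submartingale, $\mathbb E\varphi(L_{\tau\wedge m})\le D$. By (6), the last term is $o(D)$.

Next, $L_\tau=\rho\ell_\tau$ with $|\rho-1|\le\delta s$. If $g(\rho\ell_\tau)>0$, then $|\ell_\tau-1|\ge cs/2$. Then (6) gives
$$g(\rho\ell_\tau)\le g(\ell_\tau)+O(\delta s^2)\ell_\tau\le(\kappa+O(\delta))\varphi(\ell_\tau).$$
Bound $\varphi(\ell_\tau)$ by $\sum_j\varphi(\ell_j)$, take expectations, and let $\delta\to0$. ∎

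## Appendix III: Proof of (A)

*Proof of Lemma 5:* Assume $\mu>0$. Take $w\in[0,\infty)^m$ with $\sum w_i=1$, and put $Z=\sum w_iD_i$. By the Brunn–Minkowski inequality,
$$\Gamma(s)=\mathbb P\{Z>s\}^{1/m}-1+s$$
is concave on $[0,\frac1{m+1}]$. It vanishes at 0, and it is nonnegative at $\frac1{m+1}=\mathbb EZ$ by Grünbaum's centroid inequality [22]. Hence $\mathbb P\{Z\le s\}\le ms$ on this interval.

Now assume that all $w_i\le1-\delta$. The indices split into two groups, each of weight at least $\delta$. The Dirichlet distribution is negatively associated [23]. Applying the last bound to each group therefore gives
$$\mathbb P\{Z\le s\}\le2m^2s^2/\delta\le ms/4\qquad\text{for }s\le s_0:=\delta/(8m).$$
Thus $\Gamma(s)\ge s/2$ on $[0,s_0]$. If $\mu>s_0$, concavity gives $\Gamma(\mu)\ge\eta s_0/2$. In both cases $\Gamma(\mu)\ge\delta\eta\mu/16$.

The function $K$ of Lemma 2 is nonincreasing. So $K(w)\le1-(1-(1-\delta\eta/16)\mu)^m$ for every $w\in[0,1-\delta]^m$ with $\sum w_i\ge1$. Lemma 2 completes the proof. ∎

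*Proof of (A):* Suppose that (1) fails along a sequence with $t\to\infty$ and $\eta$ fixed. Put $W=-\log\ell$, $x=1-y$, $x_0=1-z$ and $f=1-h$. By the Neyman–Pearson lemma, we may assume that $f$ is a nondecreasing function of $\sum W_i$. This keeps $u$ fixed and can only increase $v$, $t$ and $\mathrm{kl}(y\|z)$. We have
$$mx<1-\eta,\qquad u\ge1/e,\qquad d<xt,\qquad P^mf\le mx_0\le2mxe^{-t}.\tag{7}$$

*Step 1: the relative entropy concentrates on rare points.* Let $\xi=\min\{W,2\}$ and $\mu=\mathbb E\xi=\mathbb E(\xi+\ell-1)$. The elementary inequality
$$w^2\le(2+w_+)\varphi(e^{-w})\tag{8}$$
gives $\mathbb E\xi^2\le4\mu\le4d$. With $\zeta=t^{-1/3}$, set
$$Y=\frac{(W-2)_++\mu}{(1-2\zeta)t}\ge0,\qquad\text{so that}\qquad\mathbb EY\le(1+o(1))x.$$
By Chebyshev's inequality, $Q^m\{\sum(\xi_i-\mu)\ge\zeta t\}=o(mx)$. By (7), $Q^m[f;\sum W_i<(1-\zeta)t]=o(mx)$. Therefore $Q^m\{\sum Y_i<1\}\le(y+o(x))^m$.

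Fix $\delta\le\frac13$. Put $b=Q\{Y>1-\delta\}$ and $e_\delta=\mathbb E[Y;Y\le1-\delta]$. Apply Lemma 5, with $\eta/2$, to $Y$ conditioned on $Y\le1-\delta$. This gives $b+(1-\delta\eta/32)e_\delta\ge x-o(x)$. Comparing with $\mathbb EY$, we get
$$(\delta\eta/32)\,e_\delta\le\mathbb E[(1-Y)_+;Y>1-\delta]+o(x).$$
Along a subsequence, the law of $Y$ restricted to $[\frac12,1]$ and divided by $x$ converges weakly to a finite measure $\nu$. Then
$$\limsup e_\delta/x\le(32/\eta)\,\nu([1-\delta,1)).$$
As $\delta$ decreases to 0, the left side does not decrease and the right side tends to 0. Hence $e_\delta=o(x)$ for each $\delta$, and
$$x-o(x)\le b\le\frac{x+o(x)}{1-\delta}.$$
Also $\mu/t\le e_\delta/(1-b)=o(1)$, so $W\ge(1-\delta-o(1))t$ on $\{Y>1-\delta\}$.

Put $\varepsilon=\eta/32$ and $B=\{W>\varepsilon t\}$. The part of $B$ on which $Y\le1-\delta$ has mass at most $2e_\delta/\varepsilon$. Since $\delta$ is arbitrary,
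$$\beta=(1+o(1))x,\qquad\mathbb E[W;B]\ge(1-o(1))xt.$$
Moreover, $d\ge\mathbb E[W-1;B]+(1-\beta)d'$. Eventually, therefore,
$$D'=o(t),\qquad1-m\beta\ge\eta/2,\qquad m\beta_0\le e^{-\varepsilon t}.\tag{9}$$

*Step 2: an exact comparison.* Define
$$\sigma=\beta\,Q^m[h\mid n_B=1],\quad\sigma_0=\beta_0P^m[h\mid n_B=1],\quad q=Q'^mf,\quad q_0=P'^mf.$$
Let $d''$ be the relative entropy of the laws conditioned on $B$. Then $d=\mathrm{kl}(\beta\|\beta_0)+\beta d''+(1-\beta)d'$. Data processing gives $\mathrm{kl}(\sigma/\beta\,\|\,\sigma_0/\beta_0)\le d''+(m-1)d'$. Hence
$$d\ge\mathrm{KL}\big((\beta-\sigma,\sigma,1-\beta)\,\|\,(\beta_0-\sigma_0,\sigma_0,1-\beta_0)\big)+(1-m\beta)d'.$$
Bound this three-point relative entropy from below by the variational formula, with test function $(t,r,0)$ and $r=\varepsilon t/2$. Using $d<\mathrm{kl}(y\|z)$, (3), (4) and the concavity of the logarithm, we obtain
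$$\frac\eta2D'<tm(x-\beta+\sigma)-rm\sigma+\frac yz\Big[(e^t-1)m(\beta_0-\sigma_0-x_0)+e^rm\sigma_0\Big].\tag{10}$$

*Step 3: the terms of (10).* On $B^c$ we have $\log(dQ'/dP')\le\varepsilon t+1$. Split according to whether the sum of these logarithms reaches $t/2$. Chebyshev's inequality, (8) and (9) give
$$q\le(4\varepsilon+o(1))D'/t+e^{t/2}q_0.\tag{11}$$
Since $q_0\le2P^mf\le4e^{-t}$, we have $q=o(1)$.

The samples with $n_B\le1$ give
$$y^m\ge(1-\beta)^m(1+w),\qquad w=\frac{m\sigma}{1-\beta}-q.$$
Because $(1-\beta)^m=u+o(1)$, this forces $m\sigma=o(1)$. The inequality $(1+w)^{1/m}\ge1+(w-w^2)/m$, valid for $w\ge-\frac12$, then yields
$$m(x-\beta+\sigma)\le q+w^2\le2q+4(m\sigma)^2.\tag{12}$$

Let $H(s)=1-(1-s)^m$ and $\beta_1=\beta_0-\sigma_0$. By the monotonicity of $f$, $P^m[f\mid n_B=j]\ge\beta_1/\beta_0$ for all $j\ge1$. Thus
$$H(x_0)=P^mf\ge q_0/2+(\beta_1/\beta_0)H(\beta_0).$$
In particular, $m\beta_1\le4e^{-t}$. Since $H(s)/s=\sum_{j<m}(1-s)^j$,
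$$H(\beta_1)-(\beta_1/\beta_0)H(\beta_0)\le m^2\beta_1\sigma_0/2\le2e^{-t}m\sigma_0.$$
Between $x_0$ and $\beta_1$, the slope of $H$ lies in $[m/2,m]$. Therefore
$$m(\beta_1-x_0)\le4e^{-t}m\sigma_0-q_0/2.\tag{13}$$

Substitute (11)–(13) into (10), noting that $y/z\in[\frac12,1]$. The coefficient of $q_0$ is at most $2te^{t/2}-(e^t-1)/4$, which is eventually negative. We are left with
$$\Big(\frac\eta4-o(1)\Big)D'+\frac{\varepsilon t}4\,m\sigma<(e^{\varepsilon t/2}+4)\,m\sigma_0.\tag{14}$$

Finally, $(L-2)_+\le2\varphi(L)$ shows that $P'^{m-1}\psi\le2Q'^{m-1}\psi+2D'$ for every $\psi$ with values in $[0,1]$. Apply this to $h$ with one coordinate fixed in $B$, integrate that coordinate, and average over its position. Since $\ell\le e^{-\varepsilon t}$ on $B$, we get
$$m\sigma_0\le2e^{-\varepsilon t}(m\sigma+D').$$
This contradicts (14) for large $t$. ∎

## Appendix IV: Proof of (B)

*Proof of Lemma 7:* Put $y=u^{1/m}$. By lowering $V$, we may assume $\mathbb EV=1-y$. Suppose that the conclusion fails along a sequence with $\theta\to\infty$ and $\eta$ fixed. By Jensen's inequality, it then also fails with 30 in place of $\theta$.

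Put $\delta=\theta^{-1/2}$, $\varepsilon=\sqrt\delta$ and $V^\circ=V-\delta/m$. Failure implies
$$Q^m\Big\{\sum V_i^\circ\le0\Big\}\ge u-e^{-\theta\delta}\ge u-\delta.$$
The function $a-1+(1-a^{1/m}/m)^m$ has derivative at least $1/6$ on $[\frac35,1]$. Hence $1-(1-y/m)^m\le u-\eta/6$. Lemma 3, applied to $(1-\tilde V)/m$, now gives the following for i.i.d. variables $\tilde V_i\le1$ with mean $1-w$:
$$w\le y+o(1)\ \text{ and }\ \mathbb P\Big\{\sum\tilde V_i\le0\Big\}\ge u-o(1)\quad\Longrightarrow\quad\mathbb P\Big\{\sum\tilde V_i\le0\Big\}\le w^m.\tag{15}$$

*Step 1: two perturbations.* Let $q=\mathbb P\{\sum_{i<m}V_i^\circ\le-(1-\varepsilon)\}$. Replace $V^\circ$ by the constant $1-\varepsilon$ with probability $\varepsilon/m$. Counting the samples with at most one replacement, (15) gives
$$(1-\varepsilon/m)^m(u-\delta+\varepsilon q)\le(1-\varepsilon/m)^m(u+O(\delta)).$$
Hence $q=O(\varepsilon)$.

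Next take $\tilde V=\min\{V^\circ/(1-\varepsilon),1\}$. Its sum is nonpositive whenever that of $V^\circ$ is. With $b=Q\{V^\circ>1-\varepsilon\}$,
$$\mathbb E\tilde V\ge\mathbb EV^\circ+\frac\varepsilon{1-\varepsilon}(\mathbb EV^\circ-b).$$
So (15) forces $mb\ge m(1-y)-O(\varepsilon)$.

Choose $B_0\subseteq\{V^\circ>1-\varepsilon\}$ of mass $\min\{b,1-y\}$. Then $(1-Q(B_0))^m=u+o(1)$. The probability that $S\le\delta$ and some coordinate lies in $B_0$ is at most $m(1-y)q=o(1)$. Writing $\mathbb P_0$ and $\mathbb E_0$ for sampling from $Q$ conditioned on $B_0^c$, we conclude that
$$\mathbb P_0\{S\le\delta\}\to1,\qquad0\le m\,\mathbb E_0V\to0.\tag{16}$$

*Step 2: the remaining points carry little information.* We claim that $c(\kappa):=m\,\mathbb E_0\varphi(e^{\kappa V})$ satisfies $c(30)\to0$. Otherwise, along a subsequence, we can choose $\kappa\in(0,30]$ so that $c(\kappa)$ equals a fixed $c_*>0$. Then $\mathbb E_0e^{\kappa S}\ge1+c_*$.

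On the other hand, $\varphi(e^{2s})=O(\varphi(e^s))$ for $s\le30$, so $\mathbb E_0e^{2\kappa S}$ is bounded. The Cauchy–Schwarz inequality and (16) then give $\mathbb E_0e^{\kappa S}\le1+o(1)$, a contradiction.

*Step 3: an exact comparison.* Apply the splitting of Appendix II with $P$ proportional to $e^{30V}Q$ and with $B=B_0\cup\{e^{30V}>32\}$. By Step 2, $mQ(B\setminus B_0)\to0$. Consequently,
$$D'\to0,\qquad\bar u\to1,\qquad\bar\ell=(1+o(1))e^{30V}.$$
Since $V\le1$, we have $\mathbb E'V\ge1-\bar u^{1/m}$. Also,
$$Q^m(e^{30S}h)/u=e^{D'+30m\mathbb E'V}\,\bar v/\bar u.$$
Failure at 30 therefore gives $\bar v<e^{-D'}\Phi(\bar u)$, where $\Phi(s)=s\exp(-30m(1-s^{1/m}))$.

By the mean value theorem, $\Phi(\bar u)=1-K(1-\bar u)$ with $K\to31$. For $g(L)=L-K$, the left side of (5) is
$$\Phi(\bar u)-\bar v>(1-o(1))D'.\tag{17}$$
We bound the right side of (5) in three parts.

- On $B^c$ we have $\bar\ell\le32+o(1)$, so $g(\bar\ell)\le\varphi(\bar\ell)/20$. By Lemma 6, the first term is at most $(\frac1{20}+o(1))D'$.
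- If some coordinate lies in $B_0$, the product $w$ of the ratios $\bar\ell$ over the coordinates in $B$ is at least $e^{29}$. Then $g(wL)<0$ requires $L\le Ke^{-29}$, where $\varphi(L)\ge24.5$. Hence $g(wL)_-\le1.3\,\varphi(L)$ for all $L$. These samples have $\bar Q^m$-mass at most $1/u-1+o(1)\le\frac23+o(1)$.
- The other samples with $n_B\ge1$ have mass $o(1)$. For them $w\ge K+\frac12$, so $g(wL)_-=O(\varphi(L))$.

The total is at most $(0.05+1.3\cdot\frac23+o(1))D'\le0.92D'$, which contradicts (17). ∎

*Proof of (B):* Put $s=-t\ge\theta_0+1$ and $W=\log(\ell y/z)$. Suppose that (1) fails. By (3) and (4),
$$\mathbb EW>(1-y)s,\qquad\mathbb Ee^W=1+(1-y)(e^s-1).$$
The function $w-\varphi(e^w)/(e^s-1)$ is at most $w$. It attains its maximum $\theta\ge s-1$ at $w=s$. It therefore lies below $\min\{w,\theta\}$, and taking expectations gives
$$\mathbb E\min\{W,\theta\}>(1-y)\theta.$$
For small $\varepsilon>0$, Lemma 7 applies to $V=\min\{W,\theta\}/\theta-\varepsilon$. It yields
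$$u\le Q^m(e^{\theta S}h)<Q^m\big(e^{\sum W_i}h\big)=(y/z)^mv=u,$$
a contradiction. ∎

## Appendix V: Proof of (C)

Suppose that (1) fails along a sequence with $u\to1$ and $0<s:=|t|\le T$. Positive constants $c,c_1,C$ may depend on $T$. By (4), $md=o(s^2)$. Put
$$g_0(L)=t-(e^t-1)L,\qquad B=\{g_0(\ell)>\varphi(\ell)/2\}.$$
We have $g_0(1)<0$, and the zero of $g_0$ is at distance at least $cs$ from 1. Hence (6) gives
$$m\beta\to0,\qquad m\beta_0\to0,\qquad m|\beta-\beta_0|=o(s).$$
Together with (3), this shows that $\bar u\to1$, $\bar v-\bar u=o(s)$ and $\bar\ell=(1+o(s))\ell$.

The chain rule and the variational formula give
$$d\ge(1-\beta)d'+\beta t-\log\big(1+\beta_0(e^t-1)\big).$$
Combine this with $d<\mathrm{kl}(y\|z)$, (3), (4) and the concavity of the logarithm. The result is
$$d'<\bar u^{1/m}\Big[t(\bar u^{-1/m}-1)-(e^t-1)(\bar v^{-1/m}-1)\Big].$$
Write $m(w^{-1/m}-1)=(1-w)k(w)$, where $k(w)=\int_0^1(1-r+rw)^{-1-1/m}dr$. Then $k(1)=1$, and $k$ is Lipschitz near 1 uniformly in $m$. So $\rho:=k(\bar v)/k(\bar u)=1+o(s)$. With $g(L)=g_0(\rho L)$, the last inequality becomes
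$$D'<(1+o(1))\big(g(1)-\bar Q^m[g(\bar L)h]\big).\tag{18}$$

We again use (5). If $g(\bar\ell)>0$ or the point lies in $B$, then $|\ell-1|\ge cs/2$. In that case (6) gives
$$g(\bar\ell)=g_0(\ell)+o(1)\varphi(\ell),\qquad\varphi(\bar\ell)=(1+o(1))\varphi(\ell).$$
On $B^c$, therefore, $g(\bar\ell)\le0.6\,\varphi(\bar\ell)$ eventually. By Lemma 6, the first term on the right of (5) is at most $(0.6+o(1))D'$.

On $B$, we have $g(\bar\ell)\ge c_1s^2$. Define $w_0$ by $g(w_0)=c_1s^2$. All ratios $\bar\ell$ on $B$ lie beyond $w_0$ as seen from 1, and so does any product $w$ of them. By (6),
$$g(wL)_-\le g(w_0L)_-\le(Cs|L-1|-c_1s^2)_+=O(\varphi(L)).$$
Since $\{n_B\ge1\}$ has mass $o(1)$, the second term of (5) is $o(D')$.

Now (18) reads $D'<(0.6+o(1))D'$, which is impossible. This proves (C), and with it Theorem 3. ∎
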